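# Low Rank Is Geodesically Convex in the Sufficiently Deep Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized matrix factorizations are drawn toward low rank, although a rank constraint is a standard example of a nonconvex set. We show that the constraint becomes convex in the geometry of the balanced Deep Linear Network (DLN) once the network is deep enough. If the depth satisfies $N\ge 10^4r^3$, then at any width, every matrix of rank greater than $r$ can be pruned to an explicit matrix of rank $r$ that is strictly closer to all matrices of rank at most $r$ simultaneously. At these depths, every shortest path between matrices of rank at most $r$, and every barycenter of such matrices, therefore has rank at most $r$. Our pruning rule needs depth greater than $8r$ to have this property, and ordinary singular value truncation lacks it at every depth. At depth two we prove, for every $r$, that at least one shortest path preserves the rank bound, while barycenters need not. Convexity at the depths $3\le N<10^4r^3$ remains open.

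# Chapter 1. Introduction

## 1.1 Background

Gradient descent on a product of matrices often selects a solution of nearly low rank [Gunasekar et al., 2017, Cohen et al., 2023]. Shin and Yun [2026] prove that depth promotes this behavior for block-diagonal observations and a family of initializations. For balanced initializations, all the effects of depth are carried by one object: training is a gradient flow for a Riemannian metric $g^N$ that does not depend on the loss [Bah et al., 2022]. This suggests asking whether the metric itself prefers low rank.

Chen [2025a] studies the geodesics of $g^N$ alongside low rank attraction. That thesis derives the geodesic equations for invertible matrices and leaves the low rank manifolds as an open problem, as does Chen [2025b]. We connect its two subjects through the following question. *Can a network travel between two low rank matrices more quickly by passing through higher rank?*

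In Euclidean geometry it can, since a segment between matrices of rank $r$ may have rank $2r$. There, staying within the constraint costs a bounded factor in length [Kerner et al., 2018]. The closest earlier result concerns the Bures-Wasserstein (BW) geometry on positive semidefinite matrices. Thanwerdas and Pennec [2023] classify its shortest paths by explicit formulas, and find that some, but not always all, respect the larger of the endpoint ranks. Luo and García Trillos [2022] give explicit convex balls within its fixed rank manifolds. The arguments below apply to general square matrices and need no formula for the geodesics.

### 1.1.1 The Deep Linear Network

Let $\mathbb M_d$ be the real $d\times d$ matrices, $O_d$ the orthogonal group, and $|\cdot|$ the Frobenius norm. For $1\le r<d$, let $\mathfrak M_{\le r}$ be the matrices of rank at most $r$. The balanced networks of depth $N$ and their end-to-end matrices are

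$$\mathcal M_{\mathbf 0}=\{\mathbf W\in\mathbb M_d^N: W_{p+1}^TW_{p+1}=W_pW_p^T,\ 1\le p<N\},\qquad \phi(\mathbf W)=W_N\cdots W_1 .$$

All paths are absolutely continuous with square integrable derivative. The **DLN distance** is given by

$$D(A,B)^2=\min\Big\{\int_0^1|\dot{\mathbf W}|^2dt:\ \mathbf W(t)\in\mathcal M_{\mathbf 0},\ \phi(\mathbf W(0))=A,\ \phi(\mathbf W(1))=B\Big\}.\tag{1.1}$$

We call the integral the action, and the image of a minimizer under $\phi$ a **shortest path**. On each manifold of fixed rank, $\phi$ is a Riemannian submersion onto $g^N$ [Menon and Yu, 2025; Chen, 2025a, Theorem 2.2.6]. So $D$ is the distance of $g^N$ when paths may change rank. Our proofs use only Equation 1.1.

Write a singular value decomposition (SVD) as $X=\sum_i x_i^Nu_iv_i^T$ with $x_1\ge\dots\ge x_d\ge0$. The $x_i=\sigma_i^{1/N}$ are the singular values of each layer. Define

$$\xi(X)^2=\sum_{j>r}x_j^2,\qquad \tilde X=\sum_{i\le r}\Big(x_i^2+\frac{\xi(X)^2}{2r}\Big)^{N/2}u_iv_i^T.\tag{1.2}$$

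We call $\tilde X$ a **pruning** of $X$, allowing any choice of SVD. It deletes the tail of each layer and distributes half of the tail's squared norm among the surviving singular values.

Our results are as follows.

1. For $N\ge10^4r^3$, every $X\in\mathbb M_d$ and every $A\in\mathfrak M_{\le r}$ satisfy
$$D(\tilde X,A)^2+\tfrac14D(X,\mathfrak M_{\le r})^2\le D(X,A)^2$$
(Theorem 3.3.3). Up to the constant, this is the inequality obeyed by projection onto a convex subset of Euclidean space. It forces all shortest paths between points of $\mathfrak M_{\le r}$ to stay in that set. The width and the condition numbers are unrestricted.

2. At the same depths, barycenters of points of $\mathfrak M_{\le r}$ lie in $\mathfrak M_{\le r}$, and shortest paths with nearly low rank endpoints remain nearly low rank (Section 4.1).

3. For $N=2$ and every $r$, any two points of $\mathfrak M_{\le r}$ are joined by some shortest path within that set (Theorem 3.2.1).

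These results describe the metric. They do not identify the limit of gradient flow for matrix completion.

# Chapter 2. The Deep Linear Network

## 2.1 Preliminaries

For $\mathbf W\in\mathcal M_{\mathbf 0}$, put $H_0=W_1^TW_1$ and $H_p=W_pW_p^T$ for $p\geq 1$. Starting from an SVD of $W_1$ and applying balancedness one layer at a time gives the usual parameterization [Arora et al., 2018]

$$W_p=Q_p\Lambda Q_{p-1}^T,\qquad Q_p\in O_d,\qquad \Lambda=\operatorname{diag}(x_1,\dots,x_d).\tag{2.1}$$

Here $Q_0$ can be any matrix of right singular vectors of $X=\phi(\mathbf W)$, and then $X$ determines $Q_N\Lambda$. Two balanced lifts of $X$ thus differ by a **gauge transformation** $W_p\mapsto O_pW_pO_{p-1}^T$, where the $O_p$ are orthogonal and $O_0=O_N=\mathrm{Id}$.

The set $\mathcal M_{\mathbf 0}$ is a closed cone on which $\phi$ has compact fibers. Weak compactness shows that the minimum in Equation 1.1 is attained, by a path of constant speed. Constant gauge transformations are isometries, so paths can be concatenated and $D$ is a metric.

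**Lemma 2.1.1 (Distance to Low Rank).** We have $D(A,B)^2\ge N|x(A)-x(B)|^2$, with equality if $A$ and $B$ have ordered SVDs with the same singular vectors. In particular, $D(X,\mathfrak M_{\le r})^2=N\xi(X)^2$.

*Proof.* The ordered singular values are 1-Lipschitz in the Frobenius norm [Mirsky, 1960]. Apply this to each layer. For equality, interpolate $\Lambda$ linearly in Equation 2.1. □

## 2.2 Riemannian Geometry

Motion along a gauge orbit does not move $X$. We remove it by defining the **horizontal speed**

$$\|\dot{\mathbf W}\|_{\mathcal H}^2=\min_K\sum_{p=1}^N|\dot W_p+K_pW_p-W_pK_{p-1}|^2,\tag{2.2}$$

where the $K_p$ are skew symmetric and $K_0=K_N=0$.

**Lemma 2.2.1 (Horizontal Action).** For a balanced path on $I=[t_-,t_+]$ with $X=\phi(\mathbf W)$,
$$D(X(t_-),X(t_+))^2\le|I|\int_I\|\dot{\mathbf W}\|_{\mathcal H}^2\,dt.$$

*Proof.* Add $\varepsilon|K|^2$ to the objective in Equation 2.2. Its minimizer is then unique, measurable in $t$, and bounded by $|\dot{\mathbf W}|/\sqrt\varepsilon$. Solve $\dot O_p=O_pK_p$ starting from the identity. The balanced path $O_pW_pO_{p-1}^T$ also lifts $X$, and its squared speed is at most the penalized minimum. Let $\varepsilon\to0$ and use dominated convergence. □

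Next we separate the cost of stretching singular values from the cost of rotating singular vectors. This is a form of the known diagonalization of $g^N$ [Chen, 2025a, Theorem 2.2.1], and its stretching term is the singular value metric of Chen et al. [2025]. We include a proof because we need it at repeated and vanishing singular values.

Along a balanced path, choose the frames in Equation 2.1 measurably. We never differentiate them. Put $y_i=x_i^2$ and $Z_p=Q_p^T\dot W_pQ_{p-1}$. For a pair with $x_i>x_j$, define

$$\omega_p=\frac{(Q_p^T\dot H_pQ_p)_{ij}}{y_i-y_j},\qquad \nu_{ij}=\omega_0^2+\omega_N^2,\qquad T=\frac{x_i^N-x_j^N}{x_i^N+x_j^N}.$$

**Lemma 2.2.2 (Stretching and Rotation).** For almost every $t$,

$$\|\dot{\mathbf W}\|_{\mathcal H}^2=N|\dot x|^2+\sum_{i<j}c_{ij},\tag{2.3}$$

where

$$c_{ij}=\begin{cases}\dfrac{y_i-y_j}{2}\Big[T(\omega_N+\omega_0)^2+T^{-1}(\omega_N-\omega_0)^2\Big]&x_i>x_j,\\[2mm] \dfrac2N\Big(\sum_p(Z_p)_{ij}\Big)^2&x_i=x_j.\end{cases}\tag{2.4}$$

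If $N\ge4$ and $x_i>x_j$, then with $\gamma=1+4/N$,

$$(y_i-\gamma y_j)\,\nu_{ij}\le c_{ij}\le y_i\,\nu_{ij}.\tag{2.5}$$

*Proof.* Take an interior time at which $\mathbf W$ and $x$ are differentiable. Since the $x_i$ are ordered and nonnegative, $x_i=x_j$ implies $\dot x_i=\dot x_j$, and $x_i=0$ implies $\dot x_i=0$.

The right derivatives of a repeated eigenvalue of a symmetric matrix are the eigenvalues of the derivative compressed to its eigenspace [Kato, 1976, Chapter II]. Apply this to $\begin{pmatrix}0&W_p\\W_p^T&0\end{pmatrix}$. The diagonal block of $Z_p$ belonging to a positive singular value $x_i$ has symmetric part $\dot x_i\,\mathrm{Id}$, and the block belonging to zero vanishes. In particular $(Z_p)_{ii}=\dot x_i$.

In these frames $K$ leaves diagonal entries unchanged, and the minimization splits over pairs $i<j$. Let $k_p$ be the $(j,i)$ entry of $Q_p^TK_pQ_p$. If $x_i=x_j>0$, the entry $(Z_p)_{ji}=-(Z_p)_{ij}$ is shifted by $x_i(k_p-k_{p-1})$. Only its sum over $p$ is constrained, which gives Equation 2.4. If $x_i=x_j=0$, the pair contributes zero.

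If $x_i>x_j$, differentiating $H_{p-1}=W_p^TW_p$ and $H_p=W_pW_p^T$ gives
$$(Z_p)_{ji}=x_i(\omega_p-q\omega_{p-1}),\qquad (Z_p)_{ij}=x_i(\omega_{p-1}-q\omega_p),\qquad q=x_j/x_i.$$
The gauge replaces $\omega_p$ by $\omega_p+k_p$, so we minimize over $\omega_1,\dots,\omega_{N-1}$. Apply Cauchy-Schwarz to the telescoping sum $\sum_pq^{N-p}(\omega_p-q\omega_{p-1})=\omega_N-q^N\omega_0$ and to its reversal. The pair contributes at least
$$y_i\frac{1-q^2}{1-q^{2N}}\Big[(\omega_N-q^N\omega_0)^2+(\omega_0-q^N\omega_N)^2\Big].$$
Equality holds when $\omega_p$ is the combination of $q^p$ and $q^{N-p}$ with the given end values. This is Equation 2.4.

Finally, $c_{ij}$ lies between $(y_i-y_j)T\nu_{ij}$ and $(y_i-y_j)T^{-1}\nu_{ij}$. The lower bound in Equation 2.5 follows from $T\ge1-2q^N$ and $(1-q^2)q^{N-2}\le2/N$. For $N\ge4$, the upper bound follows from $(1-q^2)/T\le(1+q^4)/(1+q^2)\le1$. □

**Lemma 2.2.3 (Raising Singular Values).** Let $N\ge2$, let $\mathbf W$ be a balanced path with invertible layers, and let $h$ be a scalar path. Then
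$$\tilde W_p=W_p(\mathrm{Id}+h^2H_{p-1}^{-1})^{1/2}$$
is balanced, has the same frames, and has squared singular values $z_i=y_i+h^2$. Its rotation terms satisfy $\tilde c_{ij}\le(z_i/y_i)^2c_{ij}$ almost everywhere for $i<j$.

*Proof.* The first assertions follow from Equation 2.1. If $x_i=x_j$, the $(i,j)$ entry of $\dot H_{p-1}$ vanishes in the singular frame. Hence $(\tilde Z_p)_{ij}=(z_i/y_i)^{1/2}(Z_p)_{ij}$, which suffices.

If $x_i>x_j$, the $\omega_p$ are unchanged because $\tilde H_p=H_p+h^2\mathrm{Id}$. Only $T$ changes in Equation 2.4. For $0\le s\le h^2$, set $\lambda=\log\frac{y_i+s}{y_j+s}$ and $T(s)=\tanh(N\lambda/4)$. Then
$$0\le-\frac{d}{ds}\log T=\frac{N(e^\lambda-1)}{2\sinh(N\lambda/2)}\cdot\frac1{y_i+s}\le\frac2{y_i+s},$$
since $\sinh(N\lambda/2)\ge\frac N2\sinh\lambda\ge\frac N4(e^\lambda-1)$. So $T$ decreases, and $T^{-1}$ grows by a factor of at most $(z_i/y_i)^2$. □

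# Chapter 3. Geodesics

## 3.1 Background

Consider the endpoints $e_1e_1^T$ and $e_2e_2^T$. Interpolating diagonal layers, as in Chen [2025a, Corollary 3.4.2.1], passes through rank two and has action $2N$. For $N\geq2$ we can instead rotate the first and last layers, which keeps rank one and has action $\pi^2/2$. Stretching is paid for in all $N$ layers, while rotation can be paid for in two.

This example does not settle the general question. By Equation 2.5, opening a small singular value $x_j$ at large depth *reduces* the cost of rotating a larger one toward it, by about $x_j^2\nu_{ij}$. This saving is quadratic in $x_j$, as is the stretching cost $N\dot x_j^2$. Moreover, the action gives no uniform bound on $\nu_{ij}$, since singular vectors with small weights rotate almost for free.

The common surrogates for rank are easier to handle.

**Proposition 3.1.1 (Convexity of Schatten Penalties).** At every depth $N$, the function $\sum_i\sigma_i^s$ is convex along shortest paths whenever $s\ge1/N$.

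*Proof.* Let $\Psi$ be a smooth convex function on $\mathbb M_d$ that is invariant under left and right orthogonal multiplication. Then $\nabla\Psi(W_p)=Q_p\nabla\Psi(\Lambda)Q_{p-1}^T$, and $\nabla\Psi(\Lambda)$ is diagonal by invariance under sign changes. So $W_p+\varepsilon\chi\nabla\Psi(W_p)$ is balanced for any test function $\chi\ge0$ on $(0,1)$. Stationarity of the action gives, for $\psi(t)=\Psi(\Lambda(t))$,
$$-N\int\dot\chi\,\dot\psi\,dt=\sum_p\int\chi\,\nabla^2\Psi(\dot W_p,\dot W_p)\,dt\ge0.$$
Thus $\psi$ is convex. Convolution with a radial kernel removes the smoothness assumption. Take $\Psi=\sum_ix_i^{Ns}$. □

This argument cannot detect rank itself, because a nonnegative convex $\Psi$ that vanishes on the rank one matrices vanishes identically.

## 3.2 Depth Two

We begin with the depth closest to the BW geometry. The proof adapts the rank reduction argument for semidefinite programs of Barvinok [1995] and Pataki [1998].

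**Theorem 3.2.1 (Low Rank Shortest Paths at Depth Two).** If $N=2$ and $A,B\in\mathfrak M_{\le r}$, then some shortest path from $A$ to $B$ lies in $\mathfrak M_{\le r}$.

*Proof.* Encode a network with $s\le d$ hidden units as $Y=\begin{pmatrix}W_2\\W_1^T\end{pmatrix}\in\mathbb R^{2d\times s}$, padding with zeros to recover square layers. It is balanced exactly when $Y^TJY=0$, where $J=\operatorname{diag}(\mathrm{Id},-\mathrm{Id})$. Its end-to-end matrix is the upper right block of $YY^T$, and for a balanced network this block has the same rank as $Y$.

Choose a minimizer $Y(t)$ with $s$ as small as possible, and suppose $s>r$. There are unit vectors $a,b$ with $Y(0)a=0$ and $Y(1)b=0$. Put $\Delta=ab^T+ba^T\ne0$. The set of $c$ for which $\mathrm{Id}+c\Delta$ is positive semidefinite is a closed interval. It contains $0$ in its interior and has a finite endpoint.

For such $c$, write $\mathrm{Id}+c\Delta=RR^T$. The path $Y(t)R$ is balanced. It joins $A$ to $B$, because $Y\Delta Y^T$ vanishes at $t=0$ and $t=1$. Its action
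$$\operatorname{Tr}\Big((\mathrm{Id}+c\Delta)\int_0^1\dot Y^T\dot Y\,dt\Big)$$
is affine in $c$ and minimal at $0$, so it is constant. At a finite endpoint we can choose $R$ with $s-1$ columns, contradicting the choice of $s$. □

**Remark 3.2.2.** The word "some" is necessary. For $N\le2$, all lifts of $e_1e_1^T$ are orthogonal to all lifts of $e_2e_2^T$, so the rank two path of Section 3.1 is shortest. For $N=1$ it is the only shortest path.

## 3.3 Pruning at Large Depth

Throughout this section $N\ge10^4r^3$. Pruning is discontinuous where $x_r=x_{r+1}>0$, so we cannot simply prune a path at each time. We prune at a sequence of times and construct new paths between them.

Along a balanced path with $\xi>0$, set
$$h^2=\frac{\xi^2}{2r},\qquad z_i=y_i+h^2\quad(1\le i\le d),\qquad \tilde x=(\sqrt{z_1},\dots,\sqrt{z_r},0,\dots,0).$$
The saving in stretching per layer and the total logarithmic speed are
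$$\Gamma=|\dot x|^2-|\dot{\tilde x}|^2,\qquad \eta=\Big|\frac d{dt}\log\xi\Big|+\sum_{i\le r}\Big|\frac d{dt}\log\tilde x_i\Big|.$$
Because pruning redistributes part of the tail, the first quantity controls the second.

**Lemma 3.3.1 (Saving in Stretching).** Almost everywhere, $\Gamma\ge\frac12\dot\xi^2$ and $\xi^2\eta^2\le10r^2\,\Gamma$.

*Proof.* Let $\theta_0=\dot\xi/\xi$ and, for $1\le i\le r$,
$$\theta_i=\frac d{dt}\log\frac{\tilde x_i}h=\frac{x_i(h\dot x_i-x_i\dot h)}{hz_i}.$$
Direct computation gives
$$\dot x_i^2+\dot h^2-\dot{\tilde x}_i^2=\frac{(h\dot x_i-x_i\dot h)^2}{z_i}\ge h^2\theta_i^2.$$
Also $\sum_{j>r}\dot x_j^2\ge\dot\xi^2$ and $r\dot h^2=\dot\xi^2/2$. Therefore
$$\Gamma\ge\frac{\xi^2}2\Big(\theta_0^2+\frac1r\sum_{i=1}^r\theta_i^2\Big).$$
Since $\eta\le(r+1)|\theta_0|+\sum_{i=1}^r|\theta_i|$, the second claim follows from Cauchy-Schwarz and $(r+1)^2+r^2\le5r^2$. □

The next estimate is the core of the proof. Its error term does not depend on how fast the original singular vectors rotate.

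**Proposition 3.3.2 (Pruning on One Interval).** Let $\mathbf W$ be a balanced path on $I=[t_-,t_+]$ with $\xi>0$ and $\int_I\eta\,dt\le1$. Any prunings $\tilde X_\pm$ of $\phi(\mathbf W(t_\pm))$ satisfy

$$\frac{D(\tilde X_-,\tilde X_+)^2}{|I|}\le\int_I\big(|\dot{\mathbf W}|^2-N\Gamma\big)\,dt+\frac{500\,r\min_I\xi^2}{|I|}.\tag{3.1}$$

*Proof.* We cut the spectrum at a gap that stays open throughout $I$. Above the cut we keep the singular vectors. Below it we replace their motion by a slow rotation. The cut is chosen so that the discarded motion pays for its replacement, up to an error at the scale of $\xi$.

**Levels.** Put $\mu=\frac32\gamma\max_I\xi^2$, and list the connected components of
$$[0,\mu]\ \cup\ \bigcup_{i\le r}\Big[\min_Iz_i,\ \gamma\max_Iz_i\Big]$$
in increasing order as $[\alpha_l,\beta_l]$ for $0\le l\le n$, where $n\le r$. Each index $i\le d$ has a level $\ell(i)$ such that $z_i$ and $\gamma z_i$ lie in $[\alpha_{\ell(i)},\beta_{\ell(i)}]$ at all times. Indices $j>r$ have level $0$, since $z_j\le\frac32\xi^2$. Levels are nonincreasing in the index.

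Let $r_l$ be the number of indices $i\le r$ of level $l$. For $l\geq1$, let $w_l=\alpha_l-\beta_{l-1}>0$ be the width of the gap below level $l$. Subadditivity of logarithmic length gives
$$\kappa:=\frac{\beta_0}\mu\prod_{l=1}^n\frac{\beta_l}{\alpha_l}\le\gamma^r\prod_{i\le r}\frac{\max_Iz_i}{\min_Iz_i}.$$
The hypothesis on $\eta$ then implies

$$\kappa\max_I\xi^2\le e^{2+4r/N}\min_I\xi^2.\tag{3.2}$$

If $\ell(i)>\ell(j)$, Equation 2.5 gives

$$c_{ij}\ge(z_i-\gamma z_j)\nu_{ij}\ge\nu_{ij}\sum_{\ell(j)<l\le\ell(i)}w_l.\tag{3.3}$$

Let $c'_{ij}\ge0$ be $c_{ij}$ minus the last expression. For a pair within one level, let $c'_{ij}=c_{ij}$. For $1\le l\le n$, define the rotation across gap $l$ and the action assigned to level $l$ by
$$f_l=\int_I\sum_{i,j:\ \ell(j)<l\le\ell(i)}\nu_{ij}\,dt,\qquad G_l=w_lf_l+\int_I\sum_{i:\ \ell(i)=l}\ \sum_{j>i}c'_{ij}\,dt.$$
Set $f_{n+1}=0$.

**Choice of the Cut.** Put $\tau=2\pi^2/|I|$ and define
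$$b_{n+1}=0,\qquad b_l=\frac{\beta_l}{\alpha_l}(b_{l+1}+\tau r_l)\quad(1\le l\le n).$$
Then $b_l\le b_1\le\kappa\tau r$. For $1\le m\le n+1$, let
$$C_m=\beta_{m-1}b_m+\tau\sum_{l=0}^{m-1}r_l\beta_l-\sum_{l=1}^{m-1}w_lb_l.$$
The recursion gives $C_{m+1}-C_m=\beta_m(b_{m+1}+\tau r_m)-\alpha_mb_m=0$. Hence

$$C_m=C_1=\beta_0(b_1+\tau r_0)\le\kappa\mu\tau r.\tag{3.4}$$

Choose $m\in\{1,\dots,n+1\}$ to maximize $\sum_{l=1}^{m-1}(G_l-w_lb_l)$. Comparing with the choices $1$ and $m'+1$ yields

$$\sum_{l=1}^{m-1}G_l\ge\sum_{l=1}^{m-1}w_lb_l,\qquad \sum_{l=m}^{m'}G_l\le\sum_{l=m}^{m'}w_lb_l\le\alpha_{m'}b_1\quad(m\le m'\le n).\tag{3.5}$$

Taking $m'=m$ shows that $f_m\le b_m$, and this also holds if $m=n+1$. Let $k\le r$ be the number of indices of level at least $m$.

**The New Path.** If $k>0$, the projection $\Pi_p(t)$ onto the top $k$ eigenvectors of $H_p$ has square integrable derivative, since $y_k>y_{k+1}$ on $I$. Kato's transport equation $\dot R_p=[\dot\Pi_p,\Pi_p]R_p$ supplies frames $R_p(t)\in O_d$ whose first $k$ columns span the range of $\Pi_p$ [Kato, 1976, Chapter II]. The two diagonal blocks of $R_p^T\dot R_p$ vanish. If $k=0$, take $R_p=\mathrm{Id}$. In both cases
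$$W_p=R_p(W_p^+\oplus W_p^-)R_{p-1}^T,$$
where $\mathbf W^+$ and $\mathbf W^-$ are balanced paths of widths $k$ and $d-k$.

Obtain $\tilde{\mathbf W}^+$ from $\mathbf W^+$ by Lemma 2.2.3. For the lower block, consider the SVDs that define $\tilde X_\pm$. Their singular vectors with indices greater than $k$, written in the frames $R_N$ and $R_0$, form matrices $U_\pm,V_\pm\in O_{d-k}$. Since $\tilde x_d=0$, we may change the signs of their last columns so that $U_-^TU_+$ and $V_-^TV_+$ have determinant one.

Every rotation has a skew symmetric logarithm of operator norm at most $\pi$. So there are orthogonal paths $U(t)$ and $V(t)$ with these endpoints whose derivatives have operator norm at most $\pi/|I|$. With $\tilde\Lambda=\operatorname{diag}(\tilde x_{k+1},\dots,\tilde x_d)$, set
$$\tilde{\mathbf W}^-=(U\tilde\Lambda,\tilde\Lambda,\dots,\tilde\Lambda,\tilde\Lambda V^T),\qquad \tilde W_p=R_p(\tilde W_p^+\oplus\tilde W_p^-)R_{p-1}^T,$$
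where layers are listed from $N$ down to $1$. This path is balanced, has layer singular values $\tilde x$, and joins $\tilde X_-$ to $\tilde X_+$.

By Lemmas 2.2.1 and 2.2.2, it remains to bound $\int_I\sum_{i<j}(\tilde c_{ij}-c_{ij})\,dt$ by the last term of Equation 3.1. The diagonal blocks of $R_p^T\dot W_pR_{p-1}$ are $\dot W_p^\pm$, and the same holds for the new path. We can therefore compute the rotation terms within each block from that block alone.

**Pairs Above the Cut.** For $i\le k$ we have $z_i\ge\alpha_{\ell(i)}>\mu\ge3h^2$. Since $(1-u)^{-2}-1\le\frac{15}4u$ on $[0,\frac13]$, Lemma 2.2.3 gives
$$\tilde c_{ij}-c_{ij}\le\frac{15\max_Ih^2}{4\alpha_{\ell(i)}}\,c_{ij}\qquad(i<j\le k).$$
For each level $m'\ge m$, the definition of $G_l$ and Equation 3.5 give
$$\int_I\sum_{i:\ \ell(i)=m'}\ \sum_{i<j\le k}c_{ij}\,dt\le\sum_{l=m}^{m'}G_l\le\alpha_{m'}b_1.$$
There are at most $r$ such levels, and $rh^2=\xi^2/2$. Thus

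$$\int_I\sum_{i<j\le k}(\tilde c_{ij}-c_{ij})\,dt\le\frac{15}8\,\kappa\tau r\max_I\xi^2.\tag{3.6}$$

**The Remaining Pairs.** The squared speed of $\tilde{\mathbf W}^-$ is $N|\dot{\tilde\Lambda}|^2+|\dot U\tilde\Lambda|^2+|\dot V\tilde\Lambda|^2$. Its squared horizontal speed is no larger, so

$$\int_I\sum_{k<i<j}\tilde c_{ij}\,dt\le\tau\sum_{l=0}^{m-1}r_l\beta_l.\tag{3.7}$$

Now take $i\le k<j$, and let $\Omega_p$ be the lower left block of $R_p^T\dot R_p$. The lower left block of $R_p^T\dot H_pR_p$ is $\Omega_pH_p^+-H_p^-\Omega_p$. Hence $\omega_p=a_j^T\Omega_pa_i$, where $a_i$ and $a_j$ are the corresponding unit eigenvectors of $H_p^+$ and $H_p^-$. Summing the squares over $j>k$ gives $|\Omega_pa_i|^2$.

The new path has the same $\Omega_p$ and $a_i$. It follows that $\sum_{j>k}\tilde\nu_{ij}=\sum_{j>k}\nu_{ij}$ for each $i\le k$. Apply the upper bound of Equation 2.5 to the new path and Equation 3.3 to the old one:

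$$\sum_{i\le k<j}(\tilde c_{ij}-c_{ij})\le\sum_{i\le k<j}\gamma z_j\nu_{ij}.\tag{3.8}$$

Next, count the contribution of each pair to the integrand of $\sum_{l=1}^{m-1}G_l$. A pair above the cut contributes nothing. A pair below it contributes at most $c_{ij}$. A pair across it contributes $\nu_{ij}\sum_{\ell(j)<l<m}w_l\le(\beta_{m-1}-\gamma z_j)\nu_{ij}$. Therefore

$$\int_I\Big(\sum_{i\le k<j}\gamma z_j\nu_{ij}-\sum_{k<i<j}c_{ij}\Big)dt\le\beta_{m-1}f_m-\sum_{l=1}^{m-1}G_l.\tag{3.9}$$

Combine Equations 3.7–3.9 with Equation 3.5 and $f_m\le b_m$. The pairs with $j>k$ increase the rotation cost by at most $C_m$, which is bounded in Equation 3.4.

Adding Equation 3.6 and using Equation 3.2, the total increase is at most
$$\Big(\frac32\gamma+\frac{15}8\Big)\,2\pi^2e^{2+4r/N}\ \frac{r\min_I\xi^2}{|I|}.$$
For $N\ge10^4r^3$ the numerical factor is less than $500$. □

**Theorem 3.3.3 (Pruning Inequality).** Let $1\le r<d$ and $N\ge10^4r^3$. For every $X\in\mathbb M_d$, every pruning $\tilde X$ of $X$, and every $A\in\mathfrak M_{\le r}$,

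$$D(\tilde X,A)^2+\tfrac14D(X,\mathfrak M_{\le r})^2\le D(X,A)^2.\tag{3.10}$$

*Proof.* If $\xi(X)=0$, then $\tilde X=X$. Otherwise, let $\mathbf W$ minimize the action from $A$ to $X$, and write $X(t)=\phi(\mathbf W(t))$. Let $t_0<1$ be the last time at which $\xi$ vanishes.

The function $\eta$ is integrable on compact subintervals of $(t_0,1]$. Its integral diverges at $t_0$, because $\log\xi\to-\infty$. Choose $1=s_0>s_1>\cdots$, tending to $t_0$, so that $\int_{I_l}\eta\,dt=1$ on each $I_l=[s_l,s_{l-1}]$. By Cauchy-Schwarz and Lemma 3.3.1,
$$\frac{500\,r\min_{I_l}\xi^2}{|I_l|}\le500\,r\int_{I_l}\xi^2\eta^2dt\le5000\,r^3\int_{I_l}\Gamma\,dt\le\frac N2\int_{I_l}\Gamma\,dt.$$

Fix a pruning $\tilde X_l$ of each $X(s_l)$, with $\tilde X_0=\tilde X$. Proposition 3.3.2 and $\Gamma\ge\dot\xi^2/2$ give

$$\frac{D(\tilde X_l,\tilde X_{l-1})^2}{|I_l|}\le\int_{I_l}\Big(|\dot{\mathbf W}|^2-\frac N4\dot\xi^2\Big)dt.\tag{3.11}$$

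By Lemma 2.1.1, $D(\tilde X_l,X(s_l))^2\le\frac32N\xi(s_l)^2\to0$. So $\tilde X_l$ converges to $X(t_0)$, and
$$D(A,\tilde X)\le D(A,X(t_0))+\sum_{l\ge1}D(\tilde X_l,\tilde X_{l-1}).$$
We also have $D(A,X(t_0))^2\le t_0\int_0^{t_0}|\dot{\mathbf W}|^2dt$ and $t_0+\sum_l|I_l|=1$. Cauchy-Schwarz and Equation 3.11 now give
$$D(A,\tilde X)^2\le\int_0^1|\dot{\mathbf W}|^2dt-\frac N4\int_{t_0}^1\dot\xi^2dt\le D(A,X)^2-\frac N4\xi(X)^2.$$
Lemma 2.1.1 identifies the last term. □

**Corollary 3.3.3.1 (Convexity of the Rank Constraint).** If $N\ge10^4r^3$, every shortest path between two points of $\mathfrak M_{\le r}$ lies in $\mathfrak M_{\le r}$.

*Proof.* Suppose a point $X$ on a shortest path from $A$ to $B$ had rank greater than $r$. Then $D(A,\tilde X)+D(\tilde X,B)<D(A,X)+D(X,B)=D(A,B)$, which violates the triangle inequality. □

## 3.4 Special Cases

Convexity turns a computation within a low rank manifold into a global one. In rank one it gives the distance for arbitrary endpoints.

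**Theorem 3.4.1 (Rank One Distances).** Let $N=2$ or $N\ge10^4$, and let $d\ge2$. Take $A=a^Nuv^T$ and $B=b^Nu'v'^T$, with $a,b>0$ and unit vectors $u,v,u',v'$. Let $\alpha$ be the angle between $u$ and $u'$, and $\beta$ the angle between $v$ and $v'$. Then
$$D(A,B)^2=N\Big(a^2+b^2-2ab\cos\frac\Theta{\sqrt N}\Big),\qquad\Theta^2=\min\{\alpha^2+\beta^2,\ (\pi-\alpha)^2+(\pi-\beta)^2\}.$$

*Proof.* By Theorem 3.2.1 or Corollary 3.3.3.1, together with Lemma 2.2.1, it suffices to minimize the horizontal action in $\mathfrak M_{\le1}$. Along $x^Nuv^T$, Equation 2.3 reads $N\dot x^2+x^2(|\dot u|^2+|\dot v|^2)$. This is the cone metric with radius $\sqrt N\,x$ over $(S^{d-1}\times S^{d-1})/\pm$, with distances in the base divided by $\sqrt N$. The angle between the endpoints is $\Theta/\sqrt N<\pi$, so the law of cosines applies. □

The next example shows that Equation 3.10 needs both the redistribution and a depth that grows with $r$.

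**Proposition 3.4.2 (Necessity of Depth and Redistribution).** If $N\le8r$, there are a matrix $X$, a pruning $\tilde X$, and a rank one matrix $A$ with $D(\tilde X,A)>D(X,A)$. For ordinary SVD truncation to rank $r$, such examples exist at every depth.

*Proof.* Take $X=\mathrm{Id}_{r+1}\oplus0$, $Y=s^N\mathrm{Id}_r\oplus0$ and $A=a^Ne_{r+1}e_{r+1}^T$. Pruning corresponds to $s=(1+\frac1{2r})^{1/2}$ and truncation to $s=1$. Lemma 2.1.1 gives $D(X,A)^2=N(a^2-2a+r+1)$. The case $N=1$ follows directly by taking $a$ large.

For $N\ge2$, any lifts of $Y$ and $A$ have orthogonal first layers and orthogonal last layers. In each other layer their inner product is at most $as$. Hence
$$D(Y,A)^2\ge N(a^2+rs^2)-2(N-2)as.$$
For $D(Y,A)\le D(X,A)$ to hold for all $a$, we need $(N-2)s\ge N$, and thus $s>1+2/N$. This excludes $s=1$. For pruning we have $s\le1+\frac1{4r}$, so it forces $N>8r$. □

# Chapter 4. Low Rank Attraction

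## 4.1 Distance Energies

Chen [2025a, Section 5.1] points to energies whose gradient flows follow geodesics as desirable for training. The basic example is the squared distance to a target. With several targets we obtain

$$E(X)=\sum_{k=1}^M\lambda_kD(X,A_k)^2,\qquad\lambda_k\ge0,\quad\sum_k\lambda_k=1.\tag{4.1}$$

Its minimizers are the **barycenters** of the $A_k$, which merge several networks into one. A Euclidean average of $M$ matrices of rank $r$ can have rank $Mr$. At large depth the rank does not grow.

**Theorem 4.1.1 (Attraction for Distance Energies).** Let $N\ge10^4r^3$ and $A_1,\dots,A_M\in\mathfrak M_{\le r}$. For all $X\in\mathbb M_d$,
$$N\sum_{j>r}\sigma_j(X)^{2/N}=D(X,\mathfrak M_{\le r})^2\le4\big(E(X)-\inf E\big).$$
In particular, every barycenter has rank at most $r$, and every minimizing sequence approaches $\mathfrak M_{\le r}$.

*Proof.* The pruning $\tilde X$ does not depend on the target. Average Equation 3.10 over the $A_k$ and use $E(\tilde X)\ge\inf E$. □

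This also controls shortest paths between invertible matrices that are close to low rank.

**Corollary 4.1.1.1 (Stability).** Let $N\ge10^4r^3$, and suppose $A$ and $B$ are within distance $\varepsilon$ of $\mathfrak M_{\le r}$. Every point $X$ on a shortest path between them satisfies
$$D(X,\mathfrak M_{\le r})^2\le8\varepsilon D(A,B)+4\varepsilon^2.$$

*Proof.* Put $L=D(A,B)$, and let $X$ be the point at time $t$. Choose $A',B'\in\mathfrak M_{\le r}$ within $\varepsilon$ of $A,B$, and let $E=(1-t)D(\cdot,A')^2+tD(\cdot,B')^2$. The triangle inequality gives
$$E(X)\le t(1-t)(L^2+4L\varepsilon)+\varepsilon^2,\qquad\inf E\ge t(1-t)D(A',B')^2\ge t(1-t)(L^2-4L\varepsilon).$$
Apply Theorem 4.1.1 and $t(1-t)\le\frac14$. □

**Remark 4.1.2 (Barycenters at Depth Two).** Theorem 4.1.1 fails for $N=d=2$, despite Theorem 3.2.1. Take equal weights and $A_k=q_kq_k^T$, where $q_1,q_2,q_3$ are unit vectors at mutual angles $2\pi/3$. Lemma 2.1.1 gives $E(\frac14\mathrm{Id})=1$. For any matrix $Y=x^2uv^T$ of rank at most one, comparing lifts gives
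$$D(Y,A_k)^2\ge2x^2+2-2x|\langle u+v,q_k\rangle|.$$
Since $\sum_k|\langle u+v,q_k\rangle|\le4$, we get $E(Y)\ge2x^2+2-\frac83x\ge\frac{10}9$. Every barycenter therefore has rank two.

# Chapter 5. Conclusion and Discussion

We have shown that for $N\ge10^4r^3$, extra rank offers no shortcut between matrices of rank at most $r$, however wide the network is. One explicit pruning brings any matrix of higher rank closer to all of them at once. At depth two, a weaker form of convexity holds for every rank. Both statements are properties of the geometry that governs training, and they involve no assumption on a loss or on the scale of an initialization.

## 5.1 Open Problems

**Intermediate Depths.** We do not know whether $\mathfrak M_{\le r}$ is geodesically convex when $3\le N<10^4r^3$. Proposition 3.4.2 limits our particular pruning rule, but it does not rule out convexity at every depth $N\ge2$. For that rule, the required depth grows at least linearly and at most cubically in $r$.

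**Infinite Depth.** For $N=\infty$ the low rank matrices lie at infinite distance from the invertible ones. A natural analogue of Corollary 3.3.3.1 would say that a large gap between $\log\sigma_r$ and $\log\sigma_{r+1}$ at both endpoints persists along every shortest path.

**General Energies.** Matrix completion energies are not of the form of Equation 4.1. Relating their gradient flows to the distance from a low rank interpolant would allow Theorem 3.3.3 to be applied to the attraction seen in experiments.
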